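\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mo}{\mathcal{M}_{\rm out}}
\newcommand{\Np}{\mathcal{N}_p}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\reach}{\operatorname{reach}}

\title{A Short Proof for Manifold Fitting under Unbounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manifold fitting seeks a smooth low dimensional set near high dimensional data.
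For Gaussian noise of level $\sigma$, Yao and Xia proposed the zero set of a
projected local mean with bandwidth $r\asymp\sqrt\sigma$. They showed that this
set is a manifold of the correct dimension, that it lies within $O(\sigma)$ of
the latent manifold, and that its curvature is $O(1/r)$. We give a short proof
of all three statements for the same estimator. Randomness is used once, to
bound a local count from below and a local sum of squares from above. The
least-squares property of principal components then controls the estimated
normal spaces, and one submultiplicative norm controls the defining function
together with its derivatives. The conclusions hold at all points
simultaneously and require fewer samples. The same argument gives a two-sided
Hausdorff bound and a lower bound on the reach that does not depend on $r$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Data with many coordinates are often generated by a few parameters, and then
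they gather around a low dimensional manifold. Tasks such as denoising need an
estimate of that manifold inside the ambient space. The estimate should be
close to the truth, and it should itself be a manifold that does not bend
sharply.

We study this problem for observations
\begin{equation}\label{eq:model}
x_i=y_i+\xi_i\in\R^D,\qquad i=1,\dots,N,
\end{equation}
where the $y_i$ are uniform on a $d$-dimensional manifold $\M$, the $\xi_i$ are
centered Gaussian vectors with covariance $\sigma^2I_D$, and all these vectors
are independent. Yao and Xia \cite{YX} constructed an estimator $\Mo$ for this
model. Their main result has three parts, Theorems 4, 5 and 7 of \cite{YX},
which give the manifold property, the convergence and the smoothness of $\Mo$.
Our purpose is to prove that result by a much shorter route.

\subsection{Related work}

Rates of manifold estimation under Gaussian noise were studied by Genovese et
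al.\ \cite{GPVW}. Estimators that are provably smooth manifolds were developed
in \cite{FMN} and, for noiseless samples, in \cite{MN}. Cheng and Chiu
\cite{CC} considered the zero set of a local mean displacement, projected onto
an averaged normal space. For a noiseless, evenly spread sample with
approximate tangent spaces supplied, they proved that this set is homeomorphic
to $\M$ and close to it. Fefferman et al.\ \cite{FIKLN18} obtained distance and
reach bounds for a related zero set under Gaussian noise. They limit the sample
size so that every observation is close to $\M$. The estimator of \cite{YX}
uses all the observations, however many there are.

Later work reaches errors of order $\sigma^2$, in one case up to a logarithm,
with different estimators and larger samples \cite{FILN,YSLY,LY,QY}. Those
results do not cover the estimator of \cite{YX}, for which the original proof is
the only one we know.

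Several ideas below are borrowed. Our local sum of squares is a discrete form of
the flatness numbers of Jones \cite{Jones} and of David and Semmes \cite{DS}. It
is a familiar principle in that subject that two planes which fit the same well
spread set are close. Aamari and Levrard \cite{AL} use a least-squares
comparison of this kind for local polynomial fits under bounded noise. The
comparison of a glued map with one affine projection appears in \cite{FIKLN20}.
The use of the Cauchy integral for the averaged projection, and of Federer's
criterion with near and far pairs treated separately, follows \cite{FIKLN18}.
Projecting the defining equation onto a fixed subspace is a step of \cite{YX}.
Qiao and Yao \cite{QY} combine that step with a contraction on each normal disc
to study density ridges, and we do the same in Proposition~\ref{prop:g}.

\subsection{Motivation}

The difficulty is that a large Gaussian sample contains points far from $\M$,
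and principal component analysis (PCA) centered at such a point is unreliable.
In \cite{YX}, each local covariance matrix is compared with a matrix supported
on its own tangent space. This calls for an integral estimate of a population
eigenvalue, matrix concentration, the Davis--Kahan theorem, and a bound on the
variation of tangent spaces. The resulting powers and products of the
$\|\xi_i\|$ are averaged by the Berry--Esseen theorem. The defining function
$f$ is then differentiated twice, term by term, and so is an implicit
parametrization of its zero set.

Three observations make these steps unnecessary. First, near a point $p\in\M$
everything can be compared with the single plane $p+T_p\M$. An observation then
matters only through its height above that plane. Second, a PCA plane fits the
data at least as well as a translate of $T_p\M$ does. This bounds the error of
the PCA at $x_i$ \emph{linearly} in the height of $x_i$, so only the average
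height has to be small. Third, in a weighted average only the weights depend on
the location $x$. One bound on the weights therefore controls the average and
its derivatives together.

\subsection{Main contribution}

We prove the three theorems from five short auxiliary statements, where
\cite{YX} uses more than twenty. Apart from textbook linear algebra and
calculus, we quote only three standard facts about reach
(Proposition~\ref{prop:reach}), all of which are also used in \cite{YX}. The
only probabilistic tools are Markov's inequality and a union bound. The shorter
argument also yields stronger statements:
\begin{itemize}
\item The conclusions hold on one event for all points of $\Mo$. In \cite{YX}
the probabilities are computed for a fixed point or pair of points.
\item A sample size of order $r^{-d}\log(1/r)$ suffices, in place of
$r^{-(d+2)}$.
\item $\Mo$ is homeomorphic to $\M$, and the distance bound holds in both
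directions.
\item The reach of $\Mo$ is bounded below by a constant. Theorem 7 of \cite{YX}
gives a bound of order $r$, although the account of that paper in \cite{YSLY}
reports a constant.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:method} describes the estimator and states the theorems.
Section~\ref{sec:f} shows that $f$ is locally close to an affine projection.
Section~\ref{sec:proofs} deduces the theorems, and Section~\ref{sec:discussion}
comments on the hypotheses. The one probabilistic statement is proved in
Appendix~\ref{app:sample}.

\section{The fitting method}\label{sec:method}

\subsection{Setting and notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for
the Frobenius norm, $B_D(x,t)$ for the closed ball, and
$I_{x,t}=\{i:x_i\in B_D(x,t)\}$.

\begin{definition}[Reach]
The reach of a closed set $S\subset\R^D$ is the supremum of all $t$ such that
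each $x$ with $d(x,S)<t$ has exactly one nearest point in $S$.
\end{definition}

Throughout, $\M$ is a compact $C^2$ submanifold without boundary, of dimension
$1\le d<D$, with $\reach(\M)\ge\tau>0$. A nearest point of $\M$ to $x$ is
denoted by $x^*$. For $p\in\M$, the tangent space $T_p\M$ and the normal space
$\Np$ are linear subspaces, and $\Pi_p$ is the orthogonal projection onto $\Np$.
Note that $x-x^*$ is normal to $\M$ at $x^*$.

\begin{prop}[Standard facts]\label{prop:reach}\leavevmode
\begin{itemize}
\item[(i)] A compact $C^1$ submanifold $S$ without boundary has reach at least
$t>0$ if and only if $d(q-p,T_pS)\le\|q-p\|^2/(2t)$ for all $p,q\in S$.
\item[(ii)] For $p\in\M$, a unit vector $v\in T_p\M$ and $t>0$, there is
$q\in\M$ with $\|q-p\|\le t$ and $\|q-p-tv\|\le t^2/(2\tau)$.
\item[(iii)] For $p\in\M$ and $0<t\le\tau/4$, we have
$c_dt^d\le\Vol(\M\cap B_D(p,t))\le C_dt^d$, where $c_d,C_d>0$ depend only on
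$d$.
\end{itemize}
\end{prop}

Part (i) is \cite[Theorem 4.18]{Fed}. Part (ii) is Taylor's formula along the
geodesic with initial velocity $v$, whose acceleration is at most $1/\tau$
\cite[Proposition 6.1]{NSW}. For (iii), see \cite[Lemma III.23]{Aam} or
\cite[Lemma A.3]{BH}. Since $\|z^*-p\|\le2\|z-p\|$, part (i) gives
\begin{equation}\label{eq:height}
\|\Pi_p(z-p)\|\le d(z,\M)+2\|z-p\|^2/\tau
\qquad(p\in\M,\ z\in\R^D).
\end{equation}

The estimator has a bandwidth $r$, an integer exponent $\beta\ge2$ and a tube
parameter $\kappa\in(0,1)$. Fix any $L>0$. The letters $c,C$, with or without
numerical subscripts, denote positive constants that depend only on
$d,\tau,\Vol(\M),\beta,\kappa$ and $L$. Those without subscripts may change at
each occurrence. Put
\[
n=Nr^d,\qquad s=(1-\kappa)r/4,
\]
so that $s$ is a fixed multiple of $r$. We assume
\begin{equation}\label{eq:assume}
\sigma\sqrt D\le Lr^2,\qquad r\le r_0,\qquad n\ge C_0\log(1/r).
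\end{equation}
Here $C_0$ is a large constant, and $r_0\le\min\{1/2,\tau/40\}$ is a small
constant which we decrease finitely many times. There is no upper bound on $N$.
Corollary~\ref{cor:YX} checks that \eqref{eq:assume} covers the setting of
\cite{YX}.

The next proposition contains everything we need to know about the sample.

\begin{prop}\label{prop:sample}
There is an event $\Ev$ of probability at least $1-e^{-c_0n}$ on which, for
every $p\in\M$,
\begin{equation}\label{eq:sample}
|I_{p,s}|\ge cn
\qquad\text{and}\qquad
\sum_{i\in I_{p,4r}}\big(r^2+\|\Pi_p(x_i-p)\|\big)^2\le Cnr^4 .
\end{equation}
\end{prop}

Its proof is in Appendix~\ref{app:sample}.

\subsection{Definition of the fitted manifold}

We recall the construction of \cite{YX}. Let $P_{x_i}$ be the orthogonal
projection onto the orthogonal complement of $d$ leading eigenvectors of
$\sum_{j\in I_{x_i,2r}}(x_j-x_i)(x_j-x_i)^T$, with ties broken arbitrarily. By
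the least-squares property of PCA \cite{EY},
\begin{equation}\label{eq:ls}
\sum_{j\in I_{x_i,2r}}\|P_{x_i}(x_j-x_i)\|^2\le
\sum_{j\in I_{x_i,2r}}\|P(x_j-x_i)\|^2
\end{equation}
for every orthogonal projection $P$ of rank $D-d$. Define
\[
\tilde\alpha_i(x)=\Big(1-\frac{\|x-x_i\|^2}{r^2}\Big)_+^\beta,\qquad
\tilde\alpha=\sum_i\tilde\alpha_i,\qquad
\alpha_i=\frac{\tilde\alpha_i}{\tilde\alpha},\qquad
A_x=\sum_i\alpha_i(x)P_{x_i}.
\]
Let $\Psi_x$ be the orthogonal projection onto the span of the $D-d$ leading
eigenvectors of $A_x$. The estimator is
\begin{equation}\label{eq:out}
\Mo=\{x: d(x,\M)\le\kappa r,\ f(x)=0\},\qquad
f(x)=\Psi_x\Big(x-\sum_i\alpha_i(x)x_i\Big).
\end{equation}
Lemma~\ref{lem:Psi} will show that on $\Ev$ the weights and $\Psi_x$ are well
defined whenever $d(x,\M)\le\kappa r$.

\subsection{Convergence and smoothness of the fitted manifold}

Assume \eqref{eq:assume}. The next three theorems hold on $\Ev$, and hence
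simultaneously with probability at least $1-\exp(-c_0Nr^d)$.

\begin{theorem}\label{thm:manifold}
$\Mo$ is a compact $d$-dimensional submanifold of $\R^D$ without boundary, of
class $C^{\beta-1}$.
\end{theorem}

\begin{theorem}\label{thm:dist}
Every $x\in\Mo$ satisfies $d(x,\M)\le Cr^2$. Moreover, $x\mapsto x^*$ is a
homeomorphism of $\Mo$ onto $\M$, so the Hausdorff distance between them is at
most $Cr^2$.
\end{theorem}

\begin{theorem}\label{thm:reach}
All $x,z\in\Mo$ satisfy $d(z,\,x+T_x\Mo)\le C\|z-x\|^2$. Hence
$\reach(\Mo)\ge c$.
\end{theorem}

In \cite{YX} the ratio $r/\sqrt\sigma$ lies between two positive constants,
$\sigma$ is small, and $N$ is at least a large multiple of $r^{-(d+2)}$. Each of
the three probabilities stated there is
\[
\delta_0=1-d\exp\{-a\,r^{d+2}N/(2\ln2)\},\qquad\text{for a constant }a\in(0,1),
\]
multiplied by further factors that are at most $1$. The following corollary
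therefore contains Theorems 4, 5 and 7 and Corollary 6 of \cite{YX}.

\begin{corollary}\label{cor:YX}
Fix $D$ and $0<a_1\le a_2$. Let $a_1\sqrt\sigma\le r\le a_2\sqrt\sigma$ and
$N\ge r^{-(d+2)}$, with $\sigma$ small enough. With probability at least
$\delta_0$, the set $\Mo$ is a $d$-dimensional manifold, and all $x,z\in\Mo$
satisfy
\[
d(x,\M)\le Cr^2=O(\sigma),\qquad
\|z-x\|^2\ge cr\,d(z,\,x+T_x\Mo).
\]
\end{corollary}

\begin{proof}
Take $L=\sqrt D/a_1^2$. For small $r$ we have $n\ge r^{-2}\ge C_0\log(1/r)$, so
\eqref{eq:assume} holds. We also have $c_0\ge r^2$, so
$\Pb(\Ev)\ge1-\exp(-r^{d+2}N)\ge\delta_0$.
\end{proof}

The smallness of $r$ is not an added restriction. It is announced in Section
1.3 of \cite{YX}, and the proofs of Theorems 4 and 7 there use it in the form
$Cr<1$. For $r>r_0$ the distance bound holds trivially, because
$d(x,\M)\le\kappa r\le r^2/r_0$ on $\Mo$.

The statements are proved in the order
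\[
\text{Proposition \ref{prop:sample}}\to
\text{Lemma \ref{lem:P}}\to
\text{Lemma \ref{lem:Psi}}\to
\text{Lemma \ref{lem:f}}\to
\text{Proposition \ref{prop:g}}\to
\text{Theorems \ref{thm:manifold}--\ref{thm:reach}}.
\]

\section{Bounds on the function $f$}\label{sec:f}

In this section and the next we work on $\Ev$, and the argument is
deterministic. Fix $p\in\M$ and write
\[
\Pi=\Pi_p,\qquad h_i=r^2+\|\Pi(x_i-p)\|,\qquad
U=\{x:\|x-p\|<\kappa r+s\},\qquad J=I_{p,\,2r-3s}.
\]
The radius of $U$ equals $r-3s$, so $\tilde\alpha_i$ vanishes on $U$ unless
$i\in J$. Since $h_i\ge r^2$, the second inequality in \eqref{eq:sample} gives
\begin{equation}\label{eq:sums}
|I_{p,4r}|\le Cn,\qquad
\sum_{i\in I_{p,4r}}h_i\le Cnr^2,\qquad
\sum_{i\in I_{p,4r}}h_i^2\le Cnr^4 .
\end{equation}

\subsection{Properties of $P_{x_i}$}

The following bound holds for every index in $J$, however large its noise.

\begin{lemma}\label{lem:P}
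For every $i\in J$, we have $\|P_{x_i}-\Pi\|\le Ch_i/r$.
\end{lemma}

\begin{proof}
Write $P=P_{x_i}$, $T=I_D-\Pi$ and $\theta=\|PT\|$. The projections $P$ and
$\Pi$ have equal trace, and $T$ has rank $d$. Hence
\[
\|P-\Pi\|_F^2=2\tr(PT)=2\|PT\|_F^2\le2d\,\theta^2 .
\]
It suffices to show $\theta\le Ch_i/r$, and we may suppose $\theta>0$.

Take unit singular vectors $u,v$ of $PT$ with $TPu=\theta v$. Then
$v\in T_p\M$. Changing both signs if needed, we arrange
$\langle v,p-x_i\rangle\ge0$. For any vector $w$,
\begin{equation}\label{eq:tilt}
\theta\langle v,w\rangle=\langle u,Pw-P\Pi w\rangle\le\|Pw\|+\|\Pi w\|.
\end{equation}

Next we find many observations in the direction $v$.
Proposition~\ref{prop:reach}(ii) with $t=2s$ gives $q\in\M$ with
$\|q-p\|\le2s$ and $\langle v,q-p\rangle\ge2s-2s^2/\tau\ge3s/2$. Put
$w_j=x_j-x_i$ and $K=I_{x_i,2r}$. Because $i\in J$,
\[
I_{q,s}\subset I_{p,3s}\subset K\subset I_{p,4r}.
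\]
By \eqref{eq:sample} there are at least $cn$ indices $j\in I_{q,s}$, and each
satisfies $\langle v,w_j\rangle\ge\langle v,x_j-p\rangle\ge s/2$.

Square \eqref{eq:tilt} for these $w_j$ and add. Then apply \eqref{eq:ls} with
the competitor $\Pi$:
\[
cn\,\theta^2s^2
\le2\sum_{j\in K}\big(\|Pw_j\|^2+\|\Pi w_j\|^2\big)
\le4\sum_{j\in K}\|\Pi w_j\|^2
\le8\sum_{j\in K}(h_i^2+h_j^2)
\le Cnh_i^2 .
\]
The last step uses \eqref{eq:sums} and $r^4\le h_i^2$. Thus $\theta\le Ch_i/r$.
\end{proof}

\subsection{Properties of $\Psi_x$}

Let $F$ be a $C^1$ map on $U$ whose values are real or complex scalars, vectors
or matrices. Write $F'$ for its derivative and $\Lip$ for the Lipschitz
constant on $U$, and set
\[
\|F\|_U=\sup_U\|F\|+r\sup_U\|F'\|+\tfrac12r^2\Lip(F').
\]
This is a complete norm on the maps for which it is finite, and a constant map
has its usual norm. As $U$ is convex, the product rule gives
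\[
\Lip((FG)')\le\Lip(F')\sup\|G\|+2\sup\|F'\|\sup\|G'\|+\sup\|F\|\Lip(G'),
\]
and hence
\begin{equation}\label{eq:algebra}
\|FG\|_U\le\|F\|_U\,\|G\|_U .
\end{equation}
Using $\Lip(F')$ lets us include $\beta=2$, for which the weights have a
Lipschitz gradient but are not $C^2$.

\begin{lemma}\label{lem:Psi}
The maps $\alpha_i$ and $\Psi:x\mapsto\Psi_x$ are well defined and of class
$C^{\beta-1}$ on $U$, and
\[
\|\alpha_i\|_U\le C/n,\qquad\|\Psi-\Pi\|_U\le Cr .
\]
\end{lemma}

\begin{proof}
The function $u\mapsto(1-\|u\|^2)_+^\beta$ is of class $C^{\beta-1}$. Its
gradient is bounded by $2\beta$ and is $4\beta^2$-Lipschitz. So
$\|\tilde\alpha_i\|_U\le C$, and $\|\tilde\alpha/n\|_U\le C|J|/n\le C$.

For $x\in U$ and $j\in I_{p,s}$ we have $\|x-x_j\|\le r-2s$, so
$\tilde\alpha_j(x)\ge c$. By \eqref{eq:sample}, $\tilde\alpha/n\ge c$ on $U$.
The formula $(1/F)'=-F'/F^2$ now gives $\|n/\tilde\alpha\|_U\le C$, and
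\eqref{eq:algebra} gives $\|\alpha_i\|_U\le C/n$.

Put $\Delta(x)=A_x-\Pi=\sum_{i\in J}\alpha_i(x)(P_{x_i}-\Pi)$. By
Lemma~\ref{lem:P} and \eqref{eq:sums}, for small $r_0$,
\[
\|\Delta\|_U\le\frac Cn\sum_{i\in J}\frac{h_i}{r}\le Cr\le\frac14 .
\]
So the symmetric matrix $A_x$ has $D-d$ eigenvalues within $1/4$ of $1$, and
the other $d$ are within $1/4$ of $0$. Therefore $\Psi_x$ is well defined, and
\[
\Psi_x=\frac1{2\pi\mathrm i}\oint_{|\zeta-1|=1/2}(\zeta I_D-A_x)^{-1}\,d\zeta,
\]
which is of class $C^{\beta-1}$ in $x$. On this circle
$R=(\zeta I_D-\Pi)^{-1}$ has norm $2$, and the integrand equals
$\sum_{k\ge0}(R\Delta)^kR$. The term $k=0$ contributes $\Pi$. The circle has
length $\pi$, so \eqref{eq:algebra} gives
\[
\|\Psi-\Pi\|_U\le\sum_{k\ge1}(2\|\Delta\|_U)^k\le4\|\Delta\|_U\le Cr.\qedhere
\]
\end{proof}

\subsection{A bound on $f$ and its derivatives}

\begin{lemma}\label{lem:f}
On $U$ the map $f$ is of class $C^{\beta-1}$, and $f(x)=\Pi(x-p)+\rho(x)$ with
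\[
\sup_U\|\rho\|\le Cr^2,\qquad\sup_U\|\rho'\|\le Cr,\qquad\Lip(\rho')\le C .
\]
\end{lemma}

\begin{proof}
The regularity comes from Lemma~\ref{lem:Psi}. Since the weights sum to $1$,
\[
\rho(x)=(\Psi_x-\Pi)\sum_{i\in J}\alpha_i(x)(x-x_i)
-\sum_{i\in J}\alpha_i(x)\,\Pi(x_i-p).
\]
For $i\in J$, the map $x\mapsto x-x_i$ has $\|\cdot\|_U$-norm at most $4r$. By
Lemma~\ref{lem:Psi}, \eqref{eq:algebra} and \eqref{eq:sums},
\[
\|\rho\|_U\le Cr\cdot\frac Cn|J|\cdot4r+\frac Cn\sum_{i\in J}h_i\le Cr^2 .
\]
This one inequality contains the three stated bounds.
\end{proof}

\section{Proofs of Theorem \ref{thm:manifold}, Theorem \ref{thm:dist} and
Theorem \ref{thm:reach}}\label{sec:proofs}

We first replace the $D$ equations $f=0$ by $D-d$ independent ones. With $p$,
$\Pi$ and $U$ as above, define
\[
g:U\to\Np,\qquad g(x)=\Pi f(x)=\Pi(x-p)+\Pi\rho(x).
\]

\begin{prop}\label{prop:g}\leavevmode
\begin{itemize}
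\item[(i)] The maps $f$ and $g$ have the same zeros in $U$.
\item[(ii)] For $x\in U$, the restriction of $g'(x)$ to $\Np$ is a bijection of
$\Np$ whose inverse has norm at most $2$.
\item[(iii)] Exactly one $\nu\in\Np$ with $\|\nu\|\le\kappa r$ satisfies
$f(p+\nu)=0$, and it has $\|\nu\|\le Cr^2$.
\end{itemize}
\end{prop}

\begin{proof}
For small $r_0$, Lemmas~\ref{lem:Psi} and~\ref{lem:f} give
$\|\Psi_x-\Pi\|\le1/2$, $\|\rho'(x)\|\le1/2$ and
$\|\rho(x)\|\le Cr^2<\kappa r$ on $U$.

Since $\Psi_xf(x)=f(x)$, we have
$\|f(x)-g(x)\|=\|(\Psi_x-\Pi)f(x)\|\le\|f(x)\|/2$. This proves (i). On $\Np$,
the map $g'(x)=\Pi+\Pi\rho'(x)$ is within $1/2$ of the identity. This proves
(ii). By (i), the vectors in (iii) are the fixed points of
$\nu\mapsto-\Pi\rho(p+\nu)$. This map is a contraction of the disc
$\{\nu\in\Np:\|\nu\|\le\kappa r\}$ into itself, and its values have norm at most
$Cr^2$. This proves (iii).
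\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:manifold}]
Let $x\in\Mo$ and take $p=x^*$. Then $x-p\in\Np$ and $\|x-p\|\le\kappa r$, so
Proposition~\ref{prop:g}(iii) gives
\begin{equation}\label{eq:dist}
d(x,\M)=\|x-p\|\le Cr^2<\kappa r .
\end{equation}
Thus $x$ is interior to the tube in \eqref{eq:out}, and by
Proposition~\ref{prop:g}(i) the set $\Mo$ coincides with $g^{-1}(0)$ near $x$.
By Proposition~\ref{prop:g}(ii), $g$ is a $C^{\beta-1}$ submersion into a space
of dimension $D-d$. So near $x$ the set $\Mo$ is a $d$-dimensional
$C^{\beta-1}$ submanifold, with $T_x\Mo=\ker g'(x)$.

As $p$ varies, the open balls $U$ cover the closed tube. Hence $f$ is
continuous on the tube, and $\Mo$ is compact.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
The first assertion is \eqref{eq:dist}. For $p,q\in\M$ and $\nu\in\Np$ with
$\|\nu\|\le\kappa r$, Proposition~\ref{prop:reach}(i) gives
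\[
\|p+\nu-q\|^2\ge\|\nu\|^2+(1-\|\nu\|/\tau)\|q-p\|^2 ,
\]
so $(p+\nu)^*=p$. Proposition~\ref{prop:g}(iii) therefore says that each
$p\in\M$ equals $x^*$ for exactly one $x\in\Mo$. The map $x\mapsto x^*$ is
continuous on the tube, because $\M$ is compact and nearest points are unique
there. A continuous bijection between compact subsets of $\R^D$ is a
homeomorphism.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reach}]
Take $p=x^*$ and $w=z-x$. By Proposition~\ref{prop:g}(ii), some $\nu\in\Np$
satisfies $g'(x)\nu=g'(x)w$ and $\|\nu\|\le2\|g'(x)w\|$. Then
$w-\nu\in T_x\Mo$, so
\[
d(z,\,x+T_x\Mo)\le2\|g'(x)w\|.
\]

If $\|w\|<s$, the segment from $x$ to $z$ lies in $U$, and $g(x)=g(z)=0$.
Taylor's formula and Lemma~\ref{lem:f} give
\[
\|g'(x)w\|\le\tfrac12\Lip(\rho')\|w\|^2\le C\|w\|^2 .
\]

If $\|w\|\ge s$, then $r\le C\|w\|$. We use \eqref{eq:height}, the bound
\eqref{eq:dist} for both $x$ and $z$, and Lemma~\ref{lem:f}:
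\begin{align*}
\|g'(x)w\|&\le\|\Pi(z-p)\|+\|x-p\|+\|\rho'(x)w\|\\
&\le Cr^2+2(\|w\|+r)^2/\tau+Cr\|w\|\le C\|w\|^2 .
\end{align*}
This proves the inequality. The bound on the reach follows from
Proposition~\ref{prop:reach}(i).
\end{proof}

\section{Discussion}\label{sec:discussion}

The guarantees for $\Mo$ are deterministic consequences of the two inequalities
\eqref{eq:sample}. These require the observations to be close to $\M$ only in
local mean square. For this reason distant observations need not be discarded,
and the sample may be arbitrarily large.

The model \eqref{eq:model} is used only in Appendix~\ref{app:sample}. There the
Gaussian law enters through the exponential moment \eqref{eq:mgf}, and the
uniform law through the mass of small balls. The theorems therefore remain true
for any independent noise satisfying $\E\exp\{\|\xi_i\|^2/(4L^2r^4)\}\le2$. They
also hold for any sampling density bounded above and away from zero, with
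constants depending on those bounds. The ambient dimension enters only through
the condition $\sigma\sqrt D\le Lr^2$.

We have not changed the estimator, so two of its limitations remain. The tube in
\eqref{eq:out} presupposes a rough location of $\M$. Also, the error bound
$O(\sigma)$ is weaker than the bounds known for the estimators of
\cite{FILN,YSLY,LY,QY}.

\appendix
\section{Proof of Proposition \ref{prop:sample}}\label{app:sample}

Let $\mu$ be the uniform law on $\M$, and put $\eta_i=\|\xi_i\|^2/(4L^2r^4)$. By
\eqref{eq:assume},
\begin{equation}\label{eq:mgf}
\E e^{\eta_i}\le\E\exp\frac{\|\xi_i\|^2}{4D\sigma^2}
=\Big(1-\frac1{2D}\Big)^{-D/2}\le2 .
\end{equation}
Fix $q\in\M$ and define
\[
Y_i=\mathbf 1\{\|x_i-q\|\le s/2\},\qquad
Z_i=(1+\eta_i)\,\mathbf 1\{\|x_i-q\|\le5r\}.
\]
By \eqref{eq:mgf}, $\Pb(\|\xi_i\|>s/4)\le2e^{-c/r^2}\le1/2$ for small $r_0$.
Independence and Proposition~\ref{prop:reach}(iii) then give
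$\E Y_i\ge\frac12\mu(B_D(q,s/4))\ge cr^d$. Hence, for some $c_1\in(0,1)$,
\[
\E e^{-Y_i}=1-(1-e^{-1})\E Y_i\le\exp(-2c_1r^d).
\]
A ball of radius $5r$ that meets $\M$ lies in a ball of radius $10r$ centered on
$\M$. So every ball of radius $5r$ has $\mu$-mass at most $Cr^d$, wherever its
center is. Conditioning on $\xi_i$ and using \eqref{eq:mgf}, we get
\[
\E e^{Z_i}\le1+\E\big[e^{1+\eta_i}\,\mu(B_D(q-\xi_i,5r))\big]\le\exp(C_1r^d).
\]
Multiplying over $i$ and applying Markov's inequality gives
\begin{equation}\label{eq:tails}
\Pb\Big(\sum_iY_i\le c_1n\Big)\le e^{-c_1n},\qquad
\Pb\Big(\sum_iZ_i\ge(C_1+1)n\Big)\le e^{-n}.
\end{equation}

Let $Q\subset\M$ be a maximal set whose points are more than $s/2$ apart. The
balls $B_D(q,s/4)$, $q\in Q$, are disjoint, so $|Q|\le Cr^{-d}$. Let $\Ev$ be
the event that neither event in \eqref{eq:tails} occurs for any $q\in Q$. Since
$n\ge C_0\log(1/r)$ with $C_0$ large,
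\[
1-\Pb(\Ev)\le Cr^{-d}e^{-c_1n}\le e^{-c_0n},\qquad c_0=c_1/2 .
\]

Suppose $\Ev$ occurs, and let $p\in\M$. Choose $q\in Q$ with $\|p-q\|\le s/2$.
Then $I_{q,s/2}\subset I_{p,s}$, which gives the first inequality in
\eqref{eq:sample}. For $i\in I_{p,4r}\subset I_{q,5r}$, inequality
\eqref{eq:height} and $d(x_i,\M)\le\|\xi_i\|$ give
\[
\big(r^2+\|\Pi_p(x_i-p)\|\big)^2\le\big(r^2+\|\xi_i\|+32r^2/\tau\big)^2
\le Cr^4Z_i .
\]
Summing over $i$ gives the second inequality. \qed

\end{document}
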